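# Straight-Through Training Has a Linear Loss Floor on Lipschitz Subanalytic Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The Straight-Through Estimator (STE) updates latent weights using gradients computed at rounded weights and activations. Nonconvex analyses commonly assume that rounding changes the gradient only slightly. This fails for ReLU networks, however fine the grid. We analyze the identity STE without that assumption, for Lipschitz subanalytic losses and bounded iterates. If the rounding error is at most a sufficiently small $\Delta$, then under standard diminishing step sizes the loss eventually stays within $O(\Delta)$ of a single critical value. If only weights are rounded and the objective has a Lipschitz gradient, the bound improves to $O(\Delta^2)$. Both orders are optimal, and the constants depend on the loss and on the region containing the iterates. The results cover stochastic training with momentum and the full-batch minimal-norm bundle method Q-MINO. They follow from a descent inequality whose error does not accumulate over time. The same inequality shows that bounded runs of the subgradient method with constant step $\eta$ have an $O(\eta)$ loss floor on every Lipschitz subanalytic function.

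## 1 Introduction

Low-precision networks are cheaper to store and to run, and *Quantization-Aware Training (QAT)* is a standard way to obtain them [Courbariaux et al., 2015]. QAT keeps real-valued latent weights but computes its gradients in the rounded network. The rounded weights typically oscillate across thresholds instead of converging [Nagel et al., 2022]. A convergence theory must therefore say where the loss ends up, and how much of its progress the oscillations can undo.

### 1.1 The STE and Gradient Mismatch

For a loss $f$ and a quantizer $Q$ with $\|Q(x)-x\|\le\Delta$, the identity STE [Bengio et al., 2013] takes the step
$$x_{k+1}=x_k-\eta_k\nabla f(Q(x_k)).$$
Li [2026] proposes Q-MINO, which replaces this gradient by a convex combination of recent ones, and aims at convergence of the iterates to a neighborhood of the stationary set. That analysis assumes that $f$ is smooth and that the mismatch between the surrogate and the true gradient is at most $\delta$. Yet for $f(x)=|x|$ the mismatch can equal $2$ at every resolution. Rounding is a small error in the *point* at which the gradient is taken, and it need not be a small error in the gradient.

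Errors in the gradient are comparatively well understood. For analytic $f$, an additive bias $\delta$ leaves the loss within $O(\delta)$ of a critical value and the gradient of size $O(\sqrt\delta)$ [Tadić & Doucet, 2017]. Bolte et al. [2024] treat additive bias for Lipschitz semialgebraic functions.

Less is known about errors in the point. Floors of order $\Delta$ or $\Delta^2$ hold for averaged quantities in convex problems and in wide networks near initialization [Li et al., 2017; Eamaz, 2026]. Trajectory bounds hold for convex polyhedral functions [Sharifnassab et al., 2020]. The discretization error of the subgradient method is also an error in the point. For general nonsmooth tame functions, the results on it that we know are either qualitative [Davis et al., 2020; Josz & Lai, 2024; Bolte et al., 2024] or have exponents that depend on the function's geometry [Lai & Song, 2025; Chzhen & Schechtman, 2026]. The last two works use Lipschitz stratifications and are the closest to ours in method.

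### 1.2 Outline & Summary of Contributions

Section 2 places QAT in a general model of gradients taken at nearby points. Section 3 states the results, Section 4 shows that their orders are optimal, and Section 5 discusses their scope. Throughout, the loss is Lipschitz and subanalytic, the iterates are bounded, and constants depend on the loss and the bounding region.

- **Descent Without Accumulation:** Along any continuous-time trajectory driven by gradients taken within distance $\Delta$, the loss never exceeds an earlier value by more than $O(\Delta)$, whatever the horizon (Lemma 3).
- **Optimal Last-Iterate Floors:** For small $\Delta$ and diminishing steps, the loss eventually stays within $O(\Delta)$ of one critical value. For smooth objectives with only weights rounded, the floor is $O(\Delta^2)$ and the gradient is eventually $O(\Delta)$ (Theorem 6, Corollary 7).
- **Convex Exponents Without Convexity:** With a suitable step proportional to $h$, all but $O(h^{-2})$ iterates of the deterministic subgradient method have loss within $h$ of a critical value (Theorem 5).

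## 2 Quantization-Aware Training as a Bundle Iteration

### 2.1 Bundles & Their Directions

Let $\mathcal K\subset\mathbb R^d$ and $\mathcal U\subset\mathbb R^n$ be compact boxes with nonempty interior and $0\in\mathcal U$. We allow $n=0$. Put $P=\mathcal K\times\mathcal U$ and let $F:P\to\mathbb R$. The objective is
$$f(x)=F(x,0),$$
and the second argument of $F$ holds perturbations. For $\zeta\in P$, let $D(\zeta)\subset\mathbb R^{d+n}$ be the set of generalized gradients of $F$ that the algorithm may use. Let $\Pi$ be the projection onto the first $d$ coordinates.

**Definition 1 (Bundles and Trajectories).** A *bundle* is a finite list $(\alpha_i,\zeta_i,g_i)$, where $\alpha$ is a probability vector and $g_i\in D(\zeta_i)$. Its *direction* is $\sum_i\alpha_i\Pi g_i$. Its *radius* and *error* at $x\in\mathcal K$ are, respectively,
$$\Big(\sum_i\alpha_i\|\zeta_i-(x,0)\|^2\Big)^{1/2},\qquad \sum_i\alpha_i\Big(|F(\zeta_i)-f(x)|+\|\zeta_i-(x,0)\|\,\|g_i\|\Big).$$
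We write $D_\Delta(x)$ for the set of directions of bundles with radius at most $\Delta$ at $x$. For $\varepsilon>0$, a *$(\Delta,\varepsilon)$-trajectory* is a Lipschitz curve $x(t)$ in $\mathcal K$ such that, for almost every $t$, the vector $-\dot x(t)$ is the direction of a bundle with radius at most $\Delta$ and error at most $\varepsilon$ at $x(t)$.

For $n=0$, the set $D_\Delta(x)$ is a mean-square version of the subdifferential of Goldstein [1977]. We study all iterations of the form
$$x_{k+1}=x_k-\eta_k(d_k+\xi_k),\qquad d_k\in D_{\Delta_k}(x_k),\tag{1}$$
where $\xi_k$ is noise. The bundles may be chosen adversarially.

### 2.2 Weight & Activation Quantization

Let $\mathcal L(z,e)$ be the average of the per-example losses at weights $z$, when the entries of $e$ are added to the quantized activations. The vector $e$ has one block for each training example. At step $k$, the quantized network has loss $\mathcal L(z_k,e_k)$, where $z_k=Q(x_k)$ and $e_k$ lists the activation rounding errors.

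The identity STE is backpropagation through $\mathcal L$ with $e_k$ held fixed. The full-batch STE step is therefore (1) with $F=\mathcal L$ and a one-element bundle of radius $\|(z_k-x_k,e_k)\|$.

### 2.3 Momentum, Temporal Bundles & Proximal Steps

Let $\hat g_k$ be the STE gradient on the current batch, $\beta\in[0,1)$, $\bar g_{-1}=0$, and $r$ a convex regularizer. Consider
$$\bar g_k=\beta\bar g_{k-1}+(1-\beta)\hat g_k,\qquad x_{k+1}=\operatorname{prox}_{\eta_kr}\Big(x_k-\eta_k\sum_{i=(k-m+1)_+}^{k}\alpha_{k,i}\,\bar g_i\Big),\tag{2}$$
where each $\alpha_k$ is a probability vector. The case $m=1$ is proximal STE with momentum. Q-MINO chooses $\alpha_k$ through a regularized minimal-norm subproblem. Our results hold for every choice of $\alpha_k$.

## 3 Theoretical Analysis

### 3.1 Assumptions & Mathematical Preliminaries

"Subanalytic" always means globally subanalytic [van den Dries & Miller, 1996]. We assume the following.

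- **Tame Loss:** $F$ is subanalytic and $G$-Lipschitz on $P$.
- **Generalized Gradients:** $D$ has nonempty values and a closed graph, and its elements have norm at most $G$. There is a finite partition of $P$ into subanalytic $C^1$ manifolds $S$ such that $F|_S$ is $C^1$ and
$$\langle g,V\rangle=d(F|_S)(\zeta)V\qquad\text{for all }\zeta\in S,\ g\in D(\zeta),\ V\in T_\zeta S.\tag{3}$$
- **Bounded Iterates:** The iterates lie in a fixed compact subset $\mathcal K_0$ of the interior of $\mathcal K$.

On a compact box, the first assumption holds for networks built from affine maps, ReLU, max-pooling, GELU, softmax, layer normalization with a positive stabilizer, and squared or cross-entropy loss. The projection formula (3) holds for the Clarke subdifferential [Bolte et al., 2007]. It also holds for subanalytic conservative fields, including the one generated by backpropagation [Bolte & Pauwels, 2021]. It is preserved by refining the partition.

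A bundle of radius $\Delta$ has error at most $2G\Delta$. We call $x$ *critical* if $0\in D_0(x)$, and write $\mathcal C$ for the set of critical values of $f$. If $n=0$ and $D$ is the Clarke subdifferential, these are the Clarke critical values. Constants $C$ and $\Delta_0$ depend only on $F$, $D$ and $\mathcal K_0$, and may change from line to line. The closed unit ball is $\mathbb B$.

### 3.2 Convergence Results

All proofs are in Appendix A. The first lemma supplies Lipschitz vector fields along which the derivative of the loss is almost the same at all points of nearly equal loss, even across kinks.

**Lemma 2 (Lipschitz Test Fields).** *There are constants $M,N\ge1$ and nonempty compact convex sets $E_y=-E_y\subset\mathbb R^d$, for $y\in\mathcal K$, with the following properties. Call $(\tau,w)\in E_y\times\mathbb R$ admissible at $y$ if some $M$-Lipschitz map $v:\mathcal K\to\mathbb R^d$ satisfies $v(y)=\tau$ and*
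$$|\langle v(x),\Pi g\rangle-w|\le M\big(|F(\zeta)-f(y)|+\|\zeta-(x,0)\|\,\|g\|\big)\tag{4}$$
*for all $x\in\mathcal K$, $\zeta\in P$ and $g\in D(\zeta)$. Then:*

*(a) $E_y\subset E_{y'}+\|y-y'\|\,\mathbb B$ for all $y,y'\in\mathcal K$.*

*(b) Every $\tau\in E_y$ belongs to a pair admissible at $y$.*

*(c) For every function $\lambda=\mu f+\langle p,\cdot\rangle$, with $\mu\in\mathbb R$ and $p\in\mathbb R^d$, and every $y_0\in\mathbb R^d$, there is a nonempty set $Z$ of at most $N$ reals such that each $y\in\mathcal K$ has an admissible pair with*
$$\|\tau\|\le\|y-y_0\|,\qquad \mu w+\langle p,\tau\rangle\ge\operatorname{dist}(\lambda(y),Z)/M.$$

Integrating these fields along a trajectory determines its mean velocity in the long directions of $E_y$, up to a term that measures the area swept by its oscillations. By (c), substantial motion in the other directions leads to points where $E_y$ has one more long direction at a smaller scale. An induction on the number of long directions then bounds the area and proves descent together.

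**Lemma 3 (Descent Without Accumulation).** *Every $(\Delta,\varepsilon)$-trajectory satisfies, for all $s<t$,*
$$f(x(t))+\frac{\|x(t)-x(s)\|^2}{2(t-s)}\le f(x(s))+C\varepsilon.$$

**Lemma 4 (Time Away From Critical Values).** *The set $\mathcal C$ is finite. If $\Delta\le\Delta_0$ and $C\varepsilon\le h\le1$, then every $(\Delta,\varepsilon)$-trajectory spends total time at most $C/h$ in $\{x:\operatorname{dist}(f(x),\mathcal C)\ge h\}$.*

**Theorem 5 (Constant Step Size).** *Under the assumptions of §3.1, run (1) for finitely or infinitely many steps with $\eta_k=\eta$ and $\Delta_k\le\Delta$. Put*
$$\varrho=\Delta+\eta+\sup_k\Big\|\eta\sum_{i<k}\xi_i\Big\|.$$

1. *For all $i\le k$, we have $f(x_k)\le f(x_i)+C\varrho$.*
2. *If $C\varrho\le h\le1$, then at most $C/(\eta h)$ iterates satisfy $\operatorname{dist}(f(x_k),\mathcal C)\ge h$.*

For the deterministic subgradient method, $\varrho=\eta$. The floor is then $O(\eta)$, and the step $\eta=h/C$ leaves only $O(h^{-2})$ exceptional iterates.

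**Theorem 6 (Last-Iterate Floors).** *Under the assumptions of §3.1, let (1) hold with $\eta_k\to0$, $\sum_k\eta_k=\infty$, and $\sum_k\eta_k\xi_k$ convergent. Suppose that $\limsup_k\Delta_k\le\Delta$, where $0<\Delta\le\Delta_0$. Then there is a critical value $c$ for which the following hold.*

1. ***Linear loss floor:*** $\limsup_k|f(x_k)-c|\le C\Delta$.
2. ***Minimal-norm stationarity:*** $\limsup_k\operatorname{dist}(0,D_R(x_k))\le C\Delta/R$ *for every $R\ge4\Delta$.*
3. ***Quadratic floor in the smooth case:*** *If $n=0$, $\nabla f$ is Lipschitz and $D=\{\nabla f\}$, then*
$$\limsup_k|f(x_k)-c|\le C\Delta^2,\qquad \limsup_k\|\nabla f(x_k)\|\le C\Delta.$$

**Corollary 7 (STE and Q-MINO).** *Suppose that the per-example losses and their backpropagation fields satisfy the first two assumptions of §3.1 on every compact box. Let $r$ be finite, convex, and subanalytic on compact boxes, and put $f=\mathcal L(\cdot,0)+r$. Criticality refers to the backpropagation field plus $\partial r$.*

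*Run (2) with deterministic nonincreasing steps satisfying $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$, in either of two settings:*

- *$m=1$, with independent uniformly sampled mini-batches;*
- *full batches, with any fixed $m$ and any bundle weights.*

*If $x_k\in\mathcal K_0$ and $\|(z_k-x_k,e_k)\|\le\Delta\le\Delta_0$ for all $k$, then almost surely there is a critical value $c$ with*
$$\limsup_k|\mathcal L(z_k,e_k)+r(x_k)-c|\le C\Delta.$$
*If only weights are rounded, $r=0$, and backpropagation returns the locally Lipschitz gradient of $f$, then the bound is $C\Delta^2$ and $\limsup_k\|\nabla f(x_k)\|\le C\Delta$.*

## 4 Sharpness Examples

### 4.1 The Two Floors

Let $d=1$, and let $Q$ round to the nearest point of $-\Delta/2+2\Delta\mathbb Z$. Take $f(x)=|x|$ or $f(x)=x^2/2$. In both cases the STE gradient is bounded away from zero, positive above the threshold $\Delta/2$, and negative below it.

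If $\eta_k\to0$ and $\sum_k\eta_k=\infty$, then $x_k$ crosses this threshold infinitely often and converges to it. For $|x|$, the deployed loss takes each of the values $\Delta/2$ and $3\Delta/2$ infinitely often. For $x^2/2$, the values are $\Delta^2/8$ and $9\Delta^2/8$, and $f'(x_k)\to\Delta/2$. The only critical value is $0$, so the orders in parts 1 and 3 of Theorem 6 are optimal.

### 4.2 Step Size & Time

The subgradient method on $|x|$, started at $\eta/4$, alternates between $\eta/4$ and $-3\eta/4$. The term $\eta$ in Theorem 5 is therefore necessary. For an integer $a\ge2$, gradient flow on $x^{2a}$ needs time of order $h^{-1+1/a}$ to reach loss $h$. Hence no smaller power of $1/h$ works in Lemma 4 for all losses.

### 4.3 Rounding Versus Additive Bias

On $x^{2a}$, a constant gradient bias $\delta$ produces a limiting loss of order $\delta^{1+1/(2a-1)}$. An analysis that treats the mismatch as an arbitrary bias of order $\Delta$ therefore cannot give the $O(\Delta^2)$ floor.

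## 5 Discussion

### 5.1 Interpretation

On the losses considered here, the STE does not need a small gradient mismatch. Oscillations may be fast and may continue forever, but they can undo only $O(\Delta)$ of the progress made. Since the bound holds for all bundle weights, a minimal-norm rule preserves this guarantee and is not needed to obtain it.

### 5.2 Limitations

- **Constants:** $C$ and $\Delta_0$ are not explicit and may deteriorate rapidly with the dimension. The results give the scaling law as the grid is refined, not a numerical guarantee at two or four bits.
- **Criticality:** The limiting value need not be a minimum. Backpropagation may also have more critical points than the Clarke subdifferential.
- **Algorithms:** Bounded iterates and bounded rounding errors are assumed. We do not cover Adam, clipped surrogates in their saturated range, or bundle weights that depend on mini-batch noise, as in stochastic Q-MINO with $m>1$.
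- **Losses:** We drop the smoothness assumed by Li [2026], but subanalyticity is stronger than the Kurdyka–Łojasiewicz property used there.

### 5.3 Future Work

Natural next questions are effective bounds on $C$ for specific architectures, the optimal finite-time dependence on mini-batch noise, and an extension to adaptive preconditioners.

### AI Use Statement

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## A Proofs of the Convergence Results

### A.1 Cited Tools

We use analytic cell decomposition for subanalytic sets and functions [van den Dries & Miller, 1996]. In particular, subanalytic functions are differentiable almost everywhere. Each cell $S$ is the image of an open subset of $\mathbb R^{\dim S}$ under a subanalytic diffeomorphism $\psi_S$. Partially defined functions are extended by zero. We also use two theorems.

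**Preparation theorem** [Parusiński, 1994; Lion & Rolin, 1997; see Cluckers & Miller, 2011]. Given finitely many subanalytic functions $h(x,s)$ on $\mathbb R^k\times\mathbb R$, there is a finite partition into subanalytic cells with the following property. On each open cell there is a subanalytic *center* $\theta(x)\ne s$ such that each $h$ has the form
$$h=a_0(x)|s-\theta(x)|^{q_0}\;U\big(a_1(x)|s-\theta(x)|^{q_1},\dots,a_\nu(x)|s-\theta(x)|^{q_\nu}\big).$$
The $a_i$ are subanalytic and the $q_i$ are rational. The argument of $U$ is bounded on the cell, and $U$ is analytic and nonvanishing near the closure of the range of that argument.

**Finiteness principle** [Fefferman & Shvartsman, 2018]. Let $\Gamma$ assign a nonempty compact convex subset of $\mathbb R^k$ to each point of a metric space. Suppose that $\Gamma$ has an $L$-Lipschitz selection on every subset of at most $2^{k+1}$ points. Then it has a $C_kL$-Lipschitz selection on the whole space, where $C_k$ depends only on $k$.

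### A.2 Construction of the Test Fields

Let $\mathcal H$ be a finite family of functions. Call a vector $\tau$ *$\mathcal H$-logarithmic at $x$* if each $h\in\mathcal H$ is differentiable at $x$ and $|dh(x)\tau|\le|h(x)|$. Bounds of this kind along Lipschitz vector fields come from the theory of Lipschitz stratifications [Mostowski, 1985; Parusiński, 1994]. We need a version relative to an arbitrary base point.

**Lemma 8 (Lifting).** *Let $\mathcal H$ be a finite family of subanalytic functions on $\mathbb R^k\times\mathbb R^l$. There are a finite subanalytic family $\mathcal H'$ on $\mathbb R^k$ and $C\ge1$ such that the following holds at almost every $(x,s)$. For every $\tau$ that is $\mathcal H'$-logarithmic at $x$, there is $\sigma$ such that $(\tau,\sigma)/C$ is $\mathcal H$-logarithmic at $(x,s)$.*

*If $l=1$, there are also sets $Z(x)\ni0$ of uniformly bounded cardinality such that $(0,\operatorname{dist}(s,Z(x)))/C$ is $\mathcal H$-logarithmic at almost every $(x,s)$.*

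*Proof.* Let $l=1$ and prepare $\mathcal H$. Let $\mathcal H'$ consist of all the coefficients $a_i$, and take $\sigma=d\theta(x)\tau$. The derivative of $s-\theta(x)$ along $(\tau,\sigma)$ is zero. The derivative of each monomial $a_i|s-\theta|^{q_i}$ is therefore bounded by the absolute value of that monomial. Since the arguments of $U$ and the ratio $\nabla U/U$ are bounded, $|dh(\tau,\sigma)|\le C|h|$.

The same formula gives $|s-\theta|\,|\partial_sh|\le C|h|$. We may thus let $Z(x)$ consist of $0$ and the centers. For general $l$, eliminate the coordinates of $s$ one at a time. ∎

**Lemma 9 (Extension).** *Fix a finite partition of $P$ into cells. Let $\phi:P\to\mathbb R^b$ be subanalytic and $C^1$ on each cell, and let $\chi:\mathcal K\to\mathbb R^b$ be subanalytic. There are a finite subanalytic family $\mathcal F$ and $C\ge1$ with the following property.*

*For almost every $y\in\mathcal K$ and every $\tau$ that is $\mathcal F$-logarithmic at $y$, there is a $C$-Lipschitz field $V:P\to\mathbb R^{d+n}$, tangent to the cells, with $V(y,0)=(\tau,0)$ and*
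$$|d(\phi_i|_S)(\zeta)V(\zeta)-d\chi_i(y)\tau|\le C|\phi_i(\zeta)-\chi_i(y)|\tag{5}$$
*for every $i$, every cell $S$ and every $\zeta\in S$.*

*Proof.* Put $k_0=2^{d+n+1}$. For each tuple of cells $(S_1,\dots,S_{k_0})$, with repetitions allowed, write $\zeta_j=\psi_{S_j}(s_j)$. Apply Lemma 8, with base variable $y$, to the coordinates of
$$\zeta_j-\zeta_{j'},\qquad \zeta_j-(y,0),\qquad \phi(\zeta_j)-\chi(y).$$
Let $\mathcal F$ be the union of the resulting families. By Fubini's theorem, for almost every $y$ the lifting holds for almost every $(s_1,\dots,s_{k_0})$, for all tuples of cells. Fix such a $y$ at which $\chi$ is differentiable, and fix $\tau$.

In each cell, independently draw an infinite sequence of independent points whose parameters have a positive density. Almost surely these samples are dense in every cell, and the lifting holds for every $k_0$ samples with distinct indices. Fix such an outcome.

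For a sample $\zeta\in S$, let $\Gamma(\zeta)$ be the set of $V\in T_\zeta S$ that satisfy (5) and
$$\|V-(\tau,0)\|\le C\|\zeta-(y,0)\|.$$
This set is compact and convex. For any $k_0$ samples with distinct indices, the lift gives vectors $V_j=d\psi_{S_j}(s_j)\sigma_j\in\Gamma(\zeta_j)$ with $\|V_j-V_{j'}\|\le C\|\zeta_j-\zeta_{j'}\|$.

The finiteness principle now gives a Lipschitz selection on all samples. Extend it to $P$ by continuity. Tangency and (5) pass to the limit within each cell, and the displayed bound gives $V(y,0)=(\tau,0)$. ∎

**Proof of Lemma 2 (Lipschitz Test Fields).** Refine the partition in (3) into cells, each contained in or disjoint from $\mathcal K\times\{0\}$. Apply Lemma 9 with $\phi=F$ and $\chi=f$. Add the coordinate functions to the resulting family and call it $\mathcal F_1$.

The fields provided by Lemma 9 are tangent to the cells, so they satisfy $V(x,0)=(v(x),0)$ for some $v$. Hence
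$$|\langle v(x),\Pi g\rangle-\langle V(\zeta),g\rangle|\le C\|\zeta-(x,0)\|\,\|g\|.$$
Together with (3) and (5), this proves (4) with $w=df(y)\tau$, for almost every $y$ and every $\mathcal F_1$-logarithmic $\tau$.

*Parts (a) and (b).* Let $\mathcal V$ be the set of $1$-Lipschitz fields on $\mathcal K$ that are $\mathcal F_1$-logarithmic almost everywhere. It is convex, symmetric and closed under uniform limits. It is bounded because $\mathcal F_1$ contains the coordinates, so it is compact. Define
$$E_y=\{v(y):v\in\mathcal V\}.$$
Part (a) is immediate.

Taking $x=y$ and $\zeta=(y,0)$ in (4) shows that every admissible pair satisfies
$$w=\langle\tau,\Pi g\rangle\qquad\text{for all }g\in D(y,0).\tag{6}$$
In particular $w$ is bounded. By the Arzelà–Ascoli theorem, the set of admissible triples $(y,\tau,w)$ is compact. For $v\in\mathcal V$, the pair $(v(y),df(y)v(y))$ is admissible at almost every $y$. Taking limits gives (b).

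*Part (c).* Apply Lemma 9 again, on $\mathcal K$ alone, with $\phi$ listing $\mathcal F_1$ and $\chi=0$. This gives a family $\mathcal F_2\supset\mathcal F_1$ with the following property: for almost every $y$, each $\mathcal F_2$-logarithmic $\tau$ satisfies $\tau/C\in E_y$. The pair $(\tau,df(y)\tau)/C$ is then admissible.

Regard $\omega=(\mu,p,y_0)$ as a variable. For almost every $(\omega,y)$ we have $\partial_{y_d}\lambda=\mu\,\partial_{y_d}f+p_d\ne0$. Take a cell decomposition, with $y_d$ as last variable, such that on each open cell $\lambda$ is analytic and this derivative has constant sign. On each open cell,
$$(\omega,y)\mapsto(\omega,t,y_1,\dots,y_{d-1}),\qquad t=\lambda(y),$$
is a subanalytic diffeomorphism onto its image.

In these coordinates, apply the first part of Lemma 8, with base $(\omega,t)$, to $\mathcal F_2$ and the coordinates of $y-y_0$. Then apply its second part, in the variable $t$, to the union of the resulting families. This gives sets $Z(\omega)\ni0$ of at most $N$ elements. Lifting the vector $(0,\operatorname{dist}(t,Z(\omega)))/C$ and rescaling, we obtain for almost every $(\omega,y)$ an $\mathcal F_2$-logarithmic $\tau$ with
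$$\|\tau\|\le\|y-y_0\|,\qquad d\lambda(y)\tau\ge\operatorname{dist}(\lambda(y),Z(\omega))/C.$$
After enlarging $M$, this proves (c) for almost every $(\omega,y)$.

For almost every $\omega$, compactness of the admissible triples extends (c) to all $y$. An arbitrary $\omega$ is a limit of such parameters. Pass to a subsequence along which the elements of $Z$ converge in $[-\infty,\infty]$, discard the infinite limits, and use compactness once more. ∎

### A.3 The Descent Inequality

**Proof of Lemma 3 (Descent Without Accumulation).** Fix a $(\Delta,\varepsilon)$-trajectory. For a time interval $J=[a,b]$, put
$$X_J=x(b)-x(a),\qquad \ell_J=\operatorname{diam}x(J),\qquad \operatorname{dr}_J=f(x(a))-f(x(b)),$$
$$A_J=\varepsilon+\max_Jf(x)-\min_Jf(x),\qquad \Lambda_J=A_J+\sup_{a\le s<t\le b}\frac{\|x(t)-x(s)\|^2}{t-s}.$$
The quantity $\Lambda_J$ is monotone in $J$ and continuous in $b$, and tends to $\varepsilon$ as $b\to a$.

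Let $n_J(\ell)$ be the largest number of nonoverlapping subintervals of $J$ whose images have diameter at least $\ell$. Define the area term
$$B_J=\sum_{\ell\in2^{\mathbb Z}}\ell^2\,n_J(\ell).$$
It is finite because the curve has finite length on $J$. It is superadditive over nonoverlapping intervals, and $\ell_J^2\le4B_J$.

We first establish three estimates.

*Mean velocity.* If $(\tau,w)$ is admissible at a point of $x(J)$, then
$$\big|\langle\tau,X_J\rangle+w|J|\big|\le6M\,(A_J|J|+B_J).\tag{7}$$
Let $v$ be the corresponding field. Averaging (4) over the bundle at time $t$ gives $|\langle v(x(t)),\dot x(t)\rangle+w|\le MA_J$ for almost every $t\in J$.

We compare $\int_J\langle v(x),\dot x\rangle\,dt$ with left Riemann sums, following Young [1936]. Start from the partition $\{J\}$ and a dyadic $\ell\ge\ell_J$. Given pieces of diameter at most $\ell$, cut each from left to right into pieces of diameter exactly $\ell/2$ and at most one smaller remainder. If a piece yields $k$ full pieces, its Riemann sum changes by at most $kM\ell^2/2$. The total change at this scale is thus at most $2M(\ell/2)^2n_J(\ell/2)$.

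As $\ell\to0$ the sums converge to the integral, which therefore differs from $\langle v(x(a)),X_J\rangle$ by at most $2MB_J$. Replacing $v(x(a))$ by $\tau$ costs at most $M\ell_J^2\le4MB_J$. This proves (7).

*Long and short directions.* For $1\le j\le d+1$, define the widths
$$\rho_j(y)=\min_{\dim W=j-1}\ \max_{\tau\in E_y}\operatorname{dist}(\tau,W),$$
where $W$ ranges over linear subspaces. They are $1$-Lipschitz by Lemma 2(a), and $\rho_{d+1}=0$. Put $\rho_0=\infty$.

John's theorem gives a possibly degenerate ellipsoid $\mathcal E$ with $\mathcal E\subset E_y\subset\sqrt d\,\mathcal E$. Its $j$-th largest semi-axis lies between $\rho_j(y)/\sqrt d$ and $\rho_j(y)$. For fixed $j\le d$, let $W_y$ be the span of its $j$ longest axes. Then
$$\frac{\rho_j(y)}{\sqrt d}(\mathbb B\cap W_y)\subset E_y\subset W_y+\sqrt d\,\rho_{j+1}(y)\,\mathbb B,\tag{8}$$
where the left side is $\{0\}$ for $j=0$. If $\rho_j(y)>0$, splitting $\tau\in E_y$ along $W_y$ and $W_y^\perp$ gives, for every $q\in\mathbb R^d$,
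$$\langle q,\tau\rangle\le\sqrt d\,\Big(\frac{\|\tau\|}{\rho_j(y)}\max_{E_y}\langle q,\cdot\rangle+\rho_{j+1}(y)\|q\|\Big).\tag{9}$$

*Oscillation from descent.* Suppose that $\epsilon'\ge0$ and that every $J\subset I$ satisfies $\|X_J\|^2/(2|J|)\le\operatorname{dr}_J+\epsilon'$. Then
$$\Lambda_I\le\varepsilon+3\operatorname{dr}_I+8\epsilon'.\tag{10}$$
Indeed, all drops are at least $-\epsilon'$, so $|\operatorname{dr}_J|\le\operatorname{dr}_I+2\epsilon'$. It follows that $\|X_J\|^2/|J|\le2\operatorname{dr}_I+6\epsilon'$.

**The induction.** Put
$$c_j=\frac12+\frac1{4(d-j)+6},\qquad c_j'=1-\frac1{4c_{j+1}}=\frac12+\frac1{4(d-j)+4}.$$
Then $c_j'>c_j>\frac12$ for $0\le j\le d$. We prove the following statement for $j=d+1,d,\dots,0$.

> $(\mathrm S_j)$ There are constants $K_j,C_j\ge1$, independent of the trajectory and of $\varepsilon$, such that every interval $I$ with $\rho_j\ge K_j\ell_I$ on $x(I)$ satisfies
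> $$c_j\frac{\|X_I\|^2}{|I|}\le\operatorname{dr}_I+C_j\varepsilon,\qquad B_I\le C_jA_I|I|.$$

The hypothesis passes to subintervals. For $j=d+1$ it forces $\ell_I=0$, so the statement is trivial. For $j=0$ it always holds, so $(\mathrm S_0)$ proves the lemma. Assume $(\mathrm S_{j+1})$, and let $\ell_I>0$.

**Step 1: the area bound.** We show that there is a constant $K$ such that
$$\rho_j\ge K\ell_I\text{ on }x(I)\quad\Longrightarrow\quad B_I\le C\Lambda_I|I|.\tag{11}$$
Choose $K\ge96M\sqrt d$ large and $\kappa>0$ small, so that $2NM\sqrt d\,(2/K+\kappa)\le\frac12$.

For each dyadic $\ell\le\ell_I$, take $n_I(\ell)$ nonoverlapping intervals $J$, shrunk so that $\ell_J=\|X_J\|=\ell$. Call $J$ *thin* if $\rho_{j+1}\le\kappa\ell$ on $x(J)$, and *thick* otherwise.

*Thin intervals.* Let $y_0$ be the initial point of $x(J)$, put $W=W_{y_0}$, and let $q\perp W$ be a unit vector. By (8) and Lemma 2(a), $\max_{E_y}\langle q,\cdot\rangle\le2\ell$ for $y\in x(J)$. By (9), every $\tau\in E_y$ with $\|\tau\|\le\ell$ then satisfies
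$$\langle q,\tau\rangle\le\sqrt d\,(2/K+\kappa)\ell.$$
Apply Lemma 2(c) to $\lambda=\langle q,\cdot\rangle$ and $y_0$. It shows that the interval $\lambda(x(J))$ lies within $M\sqrt d\,(2/K+\kappa)\ell$ of a set of at most $N$ points. Its length is therefore at most $\ell/2$.

Since $q$ was arbitrary, the projection of $X_J$ onto $W$ has norm at least $\ell/2$. In particular, there are no thin intervals when $j=0$.

For $j\ge1$, put $R=K\ell_I/\sqrt d$, and let $\tau$ have length $R$ and the direction of this projection. By (8), $\tau\in E_{y_0}$. Choose $w$ by Lemma 2(b), and put $Y=A_I|I|+B_I$. Applying (7) on $J$ and on $I$ gives
$$\frac{R\ell}2\le|w||J|+6M(A_I|J|+B_J),\qquad |w||I|\le R\ell_I+6MY.$$
If there are $k$ thin intervals at scale $\ell$, summing over them gives $k\ell\le2\ell_I+24MY/R$. Multiply by $\ell$ and sum over dyadic $\ell\le\ell_I$. The thin intervals contribute to $B_I$ at most
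$$4\ell_I^2+\frac{48M\sqrt d}{K}\,Y\le4\ell_I^2+\frac Y2.$$

*Thick intervals.* Let $\kappa'\le\kappa/(2K_{j+1}+2)$ be a power of two. Each thick $J$ contains an interval $J'$ with $\ell_{J'}=\kappa'\ell_J$ and
$$\max_{x(J')}\rho_{j+1}\ge(2K_{j+1}+2)\,\ell_{J'}.$$
Since $\rho_{j+1}$ is $1$-Lipschitz, the union of any two intersecting intervals of this kind satisfies the hypothesis of $(\mathrm S_{j+1})$.

Take any finite collection of the intervals $J'$, from any scales, and keep its inclusion-maximal members. Let $t_1$ be their smallest right endpoint, and let $I_1$ be the union of those containing $t_1$. Remove these members and repeat, obtaining $t_2,I_2,\dots$.

Each $I_i$ is a union of at most two intersecting members. No retained member contains another, so $I_i\subset(t_{i-1},t_{i+1})$, with missing endpoints read as $\mp\infty$. Thus $\sum_i|I_i|\le2|I|$.

Every interval of the original collection lies in some $I_i$, and intervals of equal diameter do not overlap. Hence
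$$\sum\ell_{J'}^2\le\sum_iB_{I_i}\le2C_{j+1}A_I|I|.$$
The thick intervals therefore contribute at most $2C_{j+1}\kappa'^{-2}A_I|I|$ to $B_I$.

Adding the two contributions and absorbing $B_I/2$ gives $B_I\le8\ell_I^2+CA_I|I|$, which proves (11).

From now on $K_j\ge K$, and $I$ satisfies the hypothesis of $(\mathrm S_j)$. Put $p_J=-X_J/|J|$. By (7) and (11), there is a constant $M_1$, independent of $K_j$, such that
$$|w-\langle p_J,\tau\rangle|\le M_1\Lambda_J\tag{12}$$
for every $J\subset I$ and every pair admissible at a point of $x(J)$.

**Step 2: finding another long direction.** Fix $\gamma>0$ with $32N\gamma\le1$ and $c_j(1+12N\gamma)\le c_j'$. Put
$$\Lambda=\Lambda_I,\qquad \lambda=f-\langle p_I,\cdot\rangle.$$
Let $Z$ be given by Lemma 2(c), with $y_0$ the initial point of $x(I)$.

We claim that the following holds if $K_j$ is large and $\sigma\in(0,1)$ is small. If $J\subset I$ satisfies $\Lambda_J\le\sigma\Lambda$, and $\operatorname{dist}(\lambda,Z)\ge\gamma\Lambda$ on $x(J)$, then $J$ satisfies the hypothesis of $(\mathrm S_{j+1})$.

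Let $y\in x(J)$ and $q=p_J-p_I$. By Lemma 2(b) and (12), $\max_{E_y}\langle q,\cdot\rangle\le2M_1\Lambda$. By Lemma 2(c), some pair admissible at $y$ has $\|\tau\|\le\ell_I$ and $w-\langle p_I,\tau\rangle\ge\gamma\Lambda/M$. For this pair, (12) and (9) give
$$\Big(\frac\gamma M-M_1\sigma\Big)\Lambda\le\langle q,\tau\rangle\le\sqrt d\,\Big(\frac{2M_1\Lambda}{K_j}+\rho_{j+1}(y)\|q\|\Big).$$
For large $K_j$ and small $\sigma$, it follows that $\rho_{j+1}(y)\|q\|\ge\gamma\Lambda/(2M\sqrt d)$. On the other hand,
$$\ell_J\|q\|\le\frac{\ell_J^2}{|J|}+\frac{\ell_J\ell_I}{|I|}\le\Lambda_J+\sqrt{\Lambda_J\Lambda}\le2\sqrt\sigma\,\Lambda.$$
Hence $\rho_{j+1}(y)\ge\gamma\ell_J/(4M\sqrt{d\sigma})$. This is at least $K_{j+1}\ell_J$ for small $\sigma$, which proves the claim. Fix such $K_j$ and $\sigma$.

**Step 3: descent up to a small relative error.** We show that
$$c_j'\frac{\|X_I\|^2}{|I|}\le\operatorname{dr}_I+2N\gamma\Lambda+C\varepsilon.\tag{13}$$
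If $\sigma\Lambda\le4(1+8C_{j+1})\varepsilon$, every term is $O(\varepsilon)$ and (13) is immediate. Assume the opposite inequality.

Let $I'\subset I$ be an interval on which $\operatorname{dist}(\lambda,Z)\ge\gamma\Lambda$. Cut it from left to right into full pieces with $\Lambda_J=\sigma\Lambda$ and at most one remainder with smaller $\Lambda_J$. By Step 2, $(\mathrm S_{j+1})$ applies to each piece and to its subintervals.

By (10), each full piece has $\operatorname{dr}_J\ge\sigma\Lambda/4$. The full pieces are consecutive and their total drop is at most $\Lambda$, so there are at most $4/\sigma$ of them. On every piece, $(\mathrm S_{j+1})$ bounds the increment of $\lambda$ by
$$-\operatorname{dr}_J-\langle p_I,X_J\rangle\le C_{j+1}\varepsilon-c_{j+1}\frac{\|X_J\|^2}{|J|}+\|p_I\|\|X_J\|\le C_{j+1}\varepsilon+\frac{\|p_I\|^2|J|}{4c_{j+1}}.$$
So $\lambda$ increases over $I'$ by at most $C\varepsilon+\|p_I\|^2|I'|/(4c_{j+1})$.

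The increment of $\lambda$ over all of $I$ equals $\|X_I\|^2/|I|-\operatorname{dr}_I$. If it is nonpositive, (13) holds. Otherwise, take the interval of values between the initial and final values of $\lambda$, and remove the open $\gamma\Lambda$-neighborhood of $Z$. This removes length at most $2N\gamma\Lambda$ and leaves at most $N+1$ disjoint closed intervals. Each is crossed upward during a time interval $I'$ on which $\lambda$ stays inside it, and these time intervals are disjoint. Therefore
$$\frac{\|X_I\|^2}{|I|}-\operatorname{dr}_I\le2N\gamma\Lambda+\frac{\|X_I\|^2}{4c_{j+1}|I|}+C\varepsilon,$$
which is (13).

**Step 4: absorbing the error.** Inequality (13) also holds on every subinterval of $I$. Apply (10) with $\epsilon'=2N\gamma\Lambda+C\varepsilon$. Since $16N\gamma\le\frac12$, we obtain
$$\Lambda\le6\operatorname{dr}_I+C\varepsilon.$$
Substituting this into (13) and dividing by $1+12N\gamma$ gives the first inequality of $(\mathrm S_j)$. Substituting it into (11) gives the second. ∎

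### A.4 Time Away From Critical Values

**Proof of Lemma 4.** Let $Z$ be given by Lemma 2(c) for $\lambda=f$ and a fixed $y_0\in\mathcal K$. At a critical point, (6) forces $w=0$. Hence $\mathcal C\subset Z$, and $\mathcal C$ is finite.

We use the following consequence of Lemma 3. Let $Y$ be a set of loss values, and let $a$ be at least twice the error term of that lemma. Suppose that the loss drops by at least $a$ over every time interval of length $T$ that starts with the loss in $Y$. After such an interval, the loss stays at least $a/2$ below its starting value. So the trajectory spends time at most $T$ with its loss in any subset of $Y$ of diameter $a/4$.

*Values away from $Z$.* Put $R=\operatorname{diam}\mathcal K$ and $T=2MR^2/h$. Suppose that $\operatorname{dist}(f(x(t)),Z)\ge h$, and let $I=[t,t+T]$ lie in the domain of the trajectory. Lemma 2(c) gives a pair admissible at $x(t)$ with $\|\tau\|\le R$ and $w\ge h/M$.

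Inequality (12) with $j=0$ holds on every interval. Together with (10) and Lemma 3, it gives
$$\frac hM\le\frac{R^2}T+M_1\Lambda_I\le\frac h{2M}+M_1(3\operatorname{dr}_I+C\varepsilon).$$
Thus $\operatorname{dr}_I\ge h/(12MM_1)$ once $h/\varepsilon$ is large enough.

The set $\{h\le\operatorname{dist}(\cdot,Z)\le2h\}$ is covered by a bounded number of intervals of length $h/(48MM_1)$. The time spent there is therefore at most $C/h$. Summing over $h,2h,4h,\dots$ bounds the time with $\operatorname{dist}(f,Z)\ge h$ by $C/h$.

*Noncritical values in $Z$.* Let $c\in Z\setminus\mathcal C$. At each point of the compact level set $\{f=c\}$, the compact convex set $D_0(y)$ can be strictly separated from $0$. By compactness and the closed graph of $D$, there is $\delta\in(0,1)$ with the following property. Every $y$ with $|f(y)-c|\le\delta$ has a unit vector $q$ such that
$$\langle q,\Pi g\rangle\ge\delta\qquad\text{whenever }g\in D(\zeta)\text{ and }\|\zeta-(y,0)\|\le2\delta.$$

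A trajectory starting at such a $y$ stays within $\delta$ of it for time $T=\delta/G$. Its bundles place weight at most $\Delta^2/\delta^2$ on points farther than $\delta$ from $(x(t),0)$. If $\Delta_0$ is small, then $\langle q,-\dot x\rangle\ge\delta/2$ during this time. By Lemma 3, the loss drops by at least $\delta^2T/8-C\varepsilon$.

The hypothesis $C\varepsilon\le1$, with a large enough constant, makes this drop at least $\delta^2T/16$. So the time spent with $|f-c|\le\delta$ is bounded by a constant.

Choose one $\delta$ for all $c\in Z\setminus\mathcal C$. If $\operatorname{dist}(f,\mathcal C)\ge h$, then either $f$ is within $\delta$ of $Z\setminus\mathcal C$, or $\operatorname{dist}(f,Z)\ge\delta h$. The two bounds together prove the lemma. ∎

### A.5 The Discrete Algorithms

By Minkowski's inequality, moving the base point of a bundle by a distance $s$ increases its radius by at most $s$.

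**Proof of Theorem 5 (Constant Step Size).** After enlarging $C$, we may assume that $\varrho$ is small. Put
$$\tilde x_k=x_k+\eta\sum_{i<k}\xi_i,$$
so that $\tilde x_{k+1}=\tilde x_k-\eta d_k$. Interpolate these points linearly at the times $k\eta$.

During step $k$, the interpolant is within $C\varrho$ of $x_k$. It therefore lies in $\mathcal K$ and is a $(C\varrho,C\varrho)$-trajectory. Lemma 3 gives part 1.

Each iterate counted in part 2, except possibly the last iterate of the run, contributes time $\eta$ during which the loss of the interpolant is at least $h/2$ from $\mathcal C$. Lemma 4 gives part 2. ∎

**Proof of Theorem 6 (Last-Iterate Floors).** Put
$$\tilde x_k=x_k-\sum_{i\ge k}\eta_i\xi_i.$$
Then $\tilde x_k-x_k\to0$ and $\tilde x_{k+1}=\tilde x_k-\eta_kd_k$. Interpolate linearly at the times $t_k=\sum_{i<k}\eta_i$. After some time, the interpolant $x(t)$ is a $(2\Delta,4G\Delta)$-trajectory.

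Consider any $(2\Delta,\varepsilon)$-trajectory on a half-line, with $\varepsilon$ small. Lemma 3 gives $\limsup f-\liminf f\le C\varepsilon$. Lemma 4 gives arbitrarily late times at which $f$ is within $C\varepsilon$ of the finite set $\mathcal C$. Hence
$$\limsup_{t\to\infty}|f(x(t))-c|\le C\varepsilon\qquad\text{for some }c\in\mathcal C.\tag{14}$$
This proves part 1.

*Part 2.* By Lemma 3 and (14), there is a constant $C'$ such that $\|x(t)-x(s)\|^2\le C'\Delta(t-s)$ for all sufficiently late $s<t$. Put $T=R^2/(16C'\Delta)$. On $[t_k,t_k+T]$ the curve stays within $R/4$ of $\tilde x_k$.

The average of $-\dot x$ over this interval is a finite convex combination of bundle directions. The combined bundle has radius at most $2\Delta+R/4+o(1)\le R$ at $x_k$. Its direction has norm at most $R/(4T)=4C'\Delta/R$.

*Part 3.* Let $L>0$ be a Lipschitz constant of $\nabla f$. Put $\bar\Delta=2\Delta$ and $\varphi(t)=\|\nabla f(x(t))\|$. Then
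$$\|\dot x+\nabla f(x)\|\le L\bar\Delta,$$
and by Taylor's inequality the bundle at time $t$ has error at most $2\varphi(t)\bar\Delta+2L\bar\Delta^2$.

Let $C_*\ge1$ be the constant of Lemma 3, and put $a=40C_*$ and $\vartheta=aL\bar\Delta$. On an interval where $\varphi\le2\vartheta$, the error is at most $5aL\bar\Delta^2$. By Lemma 3, the loss rises there by at most $a^2L\bar\Delta^2/8$.

Where $\varphi\ge\vartheta$, we have $\|\dot x\|\le2\varphi$ and
$$\frac d{dt}f(x)\le-\frac{\varphi^2}2\le-\max\Big\{\frac{\vartheta^2}2,\ \frac{\vartheta\|\dot x\|}4\Big\}.$$
Since $f$ is bounded, $\varphi$ must return to $\vartheta$ after every time at which $\varphi\ge2\vartheta$. During this return the curve travels a distance of at least $\vartheta/L$, so the loss falls by at least $a^2L\bar\Delta^2/4$.

Each cycle of $\varphi$ from $\vartheta$ to $2\vartheta$ and back therefore lowers the loss by at least $a^2L\bar\Delta^2/8$. Only finitely many cycles can occur, so eventually $\varphi\le2\vartheta$. From then on the trajectory has error $O(\Delta^2)$, and (14) completes the proof. The critical value obtained here also serves in part 1. ∎

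**Proof of Corollary 7 (STE and Q-MINO).** On a sufficiently large box, take
$$F(x,u,e)=\mathcal L(x+u,e)+r(x).$$
Let $D$ consist of the vectors $(g^z+s,g^z,g^e)$, where $(g^z,g^e)$ belongs to the average of the per-example fields at $(x+u,e)$ and $s\in\partial r(x)$. Formula (3) holds on a common refinement of the pulled-back partitions.

The proximal step subtracts $\eta_ks_{k+1}$ for some $s_{k+1}\in\partial r(x_{k+1})$. All update directions are bounded, so $x_{k+1}-x_k\to0$.

Write $\hat g_i=g_i+\nu_i$, where $g_i$ is the full-batch STE gradient. Unrolling (2), the noise-free part of the bundle direction is $\sum_{i\le k}b_{k,i}\,g_i$, where
$$0\le b_{k,i}\le\beta^{(k-i-m)_+},\qquad 0\le1-\sum_ib_{k,i}\le\beta^{(k-m)_+},$$
with $0^0=1$. Assign the missing weight to $i=k$ and subtract the corresponding vector from $\xi_k$. These corrections are absolutely summable.

With the corrected weights, $d_k=\sum_ib_{k,i}(g_i+s_{k+1})$ is the direction of a bundle supported on the points
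$$(x_{k+1},\ z_i-x_{k+1},\ e_i).$$
For each fixed lag $k-i$ we have $x_i-x_{k+1}\to0$, and the weights decay geometrically in the lag. Dominated convergence gives $\limsup_k\Delta_k\le\Delta$.

For full batches, $\nu_k=0$. For $m=1$, the remaining noise is the moving average $\bar\nu_k$ of the $\nu_k$, which satisfies
$$\bar\nu_k=\nu_k-\frac\beta{1-\beta}(\bar\nu_k-\bar\nu_{k-1}).$$
The $\nu_k$ are bounded martingale differences and $\sum_k\eta_k^2<\infty$, so $\sum_k\eta_k\nu_k$ converges almost surely. The series $\sum_k\eta_k(\bar\nu_k-\bar\nu_{k-1})$ converges by Dirichlet's test.

Theorem 6 therefore applies. The first claim follows because $|\mathcal L(z_k,e_k)-\mathcal L(x_k,0)|\le C\Delta$.

In the smooth case, use the same argument with $n=0$, $F=f$ and bundle points $z_i$. The second claim follows from part 3 of Theorem 6 and
$$|f(z_k)-f(x_k)|\le\Delta\|\nabla f(x_k)\|+L\Delta^2/2.\qquad∎$$
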